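# Short convergence proofs for the inexact Rayleigh quotient iteration and the inexact simplified Jacobi–Davidson method

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the smallest eigenvalue of a Hermitian matrix be simple. Jia and Wang proved that, under their uniform positiveness condition, the inexact Rayleigh quotient iteration (RQI) converges locally and quadratically to the corresponding eigenpair. We derive their bound, with the same constant, by applying the Cauchy–Schwarz inequality to one identity between consecutive Rayleigh quotients. The shifted matrix is never inverted or bounded below, and the underlying one-step inequality holds at any error angle. Both of their local bounds for the inexact simplified Jacobi–Davidson (JD) method also follow from one identity and the Cauchy–Schwarz inequality, without the auxiliary theorem used in the original proof.

**Keywords:** Hermitian matrix, inexact RQI, simplified JD, local convergence, uniform positiveness condition

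**MSC:** 65F15

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with a simple smallest eigenvalue $\lambda$ and a corresponding unit eigenvector $x$. The RQI [1] approximates $(\lambda,x)$ by solving one shifted linear system per step. For large $A$ these systems are solved only approximately, and one asks what remains of the cubic convergence of the exact iteration. Local quadratic convergence with a fixed inner tolerance is studied in [2–6]. The main theorem of Jia and Wang [7, Theorem 2.2] gives a quadratic bound under the *uniform positiveness condition*, which keeps the component of the perturbed right-hand side along $x$ away from zero. Jia [8, Theorem 2] extended it to interior eigenvalues and to tolerances above one, with an extra factor two.

The proofs in [7, 8], the simplest known to us, follow the classical splitting argument for inverse iteration; see also [1, 2, 6]. The new iterate is resolved along $x$ and $x^\perp$, and two spectral estimates are applied. One bounds the error of the Rayleigh quotient. The other bounds the inverse of the shifted matrix on $x^\perp$, and requires the shift to be separated from the remaining eigenvalues. That argument is already short, but we show that the splitting, the second estimate and the separation of the shift can all be omitted. Projecting out the new iterate replaces the old shift by the new one, and the two Rayleigh quotient errors can then be compared directly.

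Closest to this idea is the residual argument in [9, Theorem 6]; see also [1, 4]. It too passes from the old shift to the new one, but by a norm inequality which loses the factor of the inner tolerance. We use an equality and keep that factor. Identities for the Rayleigh quotient of a single vector were used to simplify error bounds in [10].

The JD method [11] without subspace acceleration is an alternative to the RQI. Van den Eshof [3] proved a local linear bound for its inexact form, and [7, Theorem 3.2] sharpens it. The proof in [7] rests on an auxiliary theorem, most of which is spent expanding a scalar multiplier $\gamma$. The expansion is needed to exhibit a cancellation in the denominator of a tangent. We estimate the sine instead, for which a crude upper bound on $|\gamma|$ is enough. The identity that we start from is known: it is [7, (3.4)], and relations of this kind underlie [12–14].

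Section 2 treats the inexact RQI and Section 3 the inexact simplified JD method. Each ends with examples worked in closed form. No result from the references is used in the proofs.

We use the following notation. The eigenvalues of $A$ are $\lambda=\lambda_1<\lambda_2\le\cdots\le\lambda_n$, with orthonormal eigenvectors $x=x_1,x_2,\dots,x_n$, and
$$\beta=\frac{\lambda_n-\lambda}{\lambda_2-\lambda}.$$
Norms are Euclidean and angles are acute, so $\sin\angle(u,v)=\|(I-vv^*)u\|$ for unit vectors $u,v$. For a unit vector $v$, the expansion $v^*Av-\lambda=\sum_{i\ge2}(\lambda_i-\lambda)|x_i^*v|^2$ gives the standard estimate
$$(\lambda_2-\lambda)\sin^2\angle(v,x)\le v^*Av-\lambda\le(\lambda_n-\lambda)\sin^2\angle(v,x).\tag{1.1}$$
The $O$-terms refer to the limit in which the current error angle tends to zero. Their constants depend only on $\beta$ and on the parameters $\xi$ and $c$ below.

## 2 The inexact RQI

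### 2.1 The method and convergence analysis

**Algorithm 1: The inexact RQI.** Given a unit vector $u_1$ and a tolerance $\xi\ge0$, repeat for $k=1,2,\dots$:

- Set $\theta_k=u_k^*Au_k$.
- Find $w_{k+1}\ne0$ such that
$$b_k:=(A-\theta_kI)w_{k+1}=u_k+\xi_kd_k,\qquad\|d_k\|=1,\quad0\le\xi_k\le\xi.\tag{2.1}$$
- Set $u_{k+1}=w_{k+1}/\|w_{k+1}\|$.

Let $\phi_k=\angle(u_k,x)$. Following [8], we take the uniform positiveness condition in the form
$$|x^*b_k|\ge c,\tag{2.2}$$
with $c>0$ independent of $k$. In [7] the numbers $x^*u_k$ and $x^*d_k$ are written as $\cos\phi_k$ and $\cos\psi_k$, and the hypotheses are $\xi<1$ and $\cos\phi_k+\xi_k\cos\psi_k\ge c$. These imply (2.2). Since $\xi_k\le\xi$, the next theorem contains [7, Theorem 2.2].

**Theorem 2.1.** *If* (2.1) *and* (2.2) *hold at step $k$, then, whatever the size of $\phi_k$,*
$$\sin\phi_{k+1}\le\frac\beta c\,\bigl(\xi_k+\sin\angle(u_k,u_{k+1})\bigr)\sin^2\phi_k.\tag{2.3}$$
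*In particular, as $\phi_k\to0$,*
$$\tan\phi_{k+1}\le\xi_k\,\frac{\lambda_n-\lambda}{c(\lambda_2-\lambda)}\sin^2\phi_k+O(\sin^3\phi_k).\tag{2.4}$$

*Proof.* Let $Q=I-u_{k+1}u_{k+1}^*$. Since $Qw_{k+1}=0$,
$$Qb_k=QAw_{k+1}=(A-\theta_{k+1}I)w_{k+1}.$$
Thus $x^*Qb_k=(\lambda-\theta_{k+1})x^*w_{k+1}$, while $x^*b_k=(\lambda-\theta_k)x^*w_{k+1}$. Hence
$$(\theta_{k+1}-\lambda)\,x^*b_k=(\theta_k-\lambda)\,(Qx)^*(Qb_k).\tag{2.5}$$
Here $\|Qx\|=\sin\phi_{k+1}$ and $\|Qb_k\|\le\xi_k+\sin\angle(u_k,u_{k+1})$. Apply (1.1) on both sides, (2.2) on the left and the Cauchy–Schwarz inequality on the right:
$$c(\lambda_2-\lambda)\sin^2\phi_{k+1}\le(\lambda_n-\lambda)\sin^2\phi_k\,\sin\phi_{k+1}\,\bigl(\xi_k+\sin\angle(u_k,u_{k+1})\bigr).$$
Cancelling $\sin\phi_{k+1}$ gives (2.3), which is trivial if this factor vanishes.

By (2.3), $\sin\phi_{k+1}=O(\sin^2\phi_k)$. Therefore $\sin\angle(u_k,u_{k+1})\le\sin\phi_k+\sin\phi_{k+1}=O(\sin\phi_k)$ and $\tan\phi_{k+1}=\sin\phi_{k+1}+O(\sin^6\phi_k)$, which turns (2.3) into (2.4). ∎

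Because (2.3) has no remainder term, it also says how good a starting vector is good enough.

**Corollary 2.2.** *If* (2.1) *and* (2.2) *hold for all $k$ and $q:=(1+\xi)\beta\sin\phi_1/c<1$, then*
$$\sin\phi_k\le q^{\,2^{k-1}-1}\sin\phi_1,$$
*and the inexact RQI converges to $(\lambda,x)$ at least quadratically.*

*Proof.* With $K=(1+\xi)\beta/c$, inequality (2.3) gives $K\sin\phi_{k+1}\le(K\sin\phi_k)^2$. Iterate, and use (1.1) for $\theta_k$. ∎

If $\xi_k=O(\sin\phi_k)$, and in particular for exact solves, (2.4) gives the familiar cubic rate.

Estimate (1.1) is the only spectral inequality in the proof, and both of its halves are also derived in [7, 8]. The additional estimate needed there is
$$\|(A-\theta_kI)^{-1}f\|\le(\lambda_2-\theta_k)^{-1}\qquad(f\perp x,\ \|f\|=1,\ \lambda<\theta_k<\lambda_2),$$
after which $\lambda_2-\theta_k$ must be exchanged for $\lambda_2-\lambda$. In [7] the right side is taken to be $(\lambda_2-\lambda)^{-1}$. This fails for $f=x_2$, although the error affects only higher-order terms. In [8] the exchange costs the factor two. In our proof the gap $\lambda_2-\lambda$ appears directly, and (2.3) remains valid when $\theta_k\ge\lambda_2$ or $A-\theta_kI$ is singular.

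### 2.2 Examples

**Example 1.** Take $A=\operatorname{diag}(0,1)$, $u_k=(\cos\phi,\sin\phi)^T$ with $0<\phi<\pi/2$, $\xi=0$ and $c=\cos\phi$. Up to sign, $u_{k+1}=(\cos^3\phi,-\sin^3\phi)^T/N$, where $N$ normalizes the vector. Then
$$\sin\phi_{k+1}=\frac{\sin^3\phi}{N},\qquad\sin\angle(u_k,u_{k+1})=\frac{\sin\phi\cos\phi}{N},$$
so (2.3) is an equality for every such $\phi$. If $\phi_1=\pi/4$, then $q=1$ and $\phi_k=\pi/4$ for all $k$. Thus (2.2) alone does not force convergence, and $q<1$ cannot be replaced by $q\le1$ in Corollary 2.2.

**Example 2.** Take $A=\operatorname{diag}(0,1,\beta)$, $u_k=(\cos\phi,0,\sin\phi)^T$, $d_k=(0,1,0)^T$, $\xi_k=\xi$ and $c=\cos\phi$, with $0<\theta_k=\beta\sin^2\phi<1$. Then
$$w_{k+1}=\Bigl(-\frac{\cos\phi}{\theta_k},\ \frac{\xi}{1-\theta_k},\ \frac{\sin\phi}{\beta-\theta_k}\Bigr)^T,\qquad\tan\phi_{k+1}\ge\frac{\xi\beta}{c}\sin^2\phi.$$
Hence the leading term of (2.4) cannot be multiplied by an absolute constant smaller than one.

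## 3 The inexact simplified JD method

We now prove the two bounds of [7, Theorem 3.2], again by way of an inequality for the sine with no remainder term.

### 3.1 The method

We describe one step, omitting the index $k$ and marking the new iterate by a prime.

**Algorithm 2: One step of the inexact simplified JD method.** Given a unit vector $u$:

- Set $\theta=u^*Au$, $B=A-\theta I$ and $r=Bu$.
- Solve the correction equation with relative residual $\xi\ge0$, that is, find $t\perp u$ with
$$(I-uu^*)B(I-uu^*)t=-r+\xi\|r\|d,\qquad\|d\|=1.\tag{3.1}$$
- Set $w=u+t$ and $u'=w/\|w\|$.

Let $\phi$, $\phi'$ and $\psi$ be the angles that $u$, $u'$ and $d$ make with $x$. With $P=I-xx^*$, write
$$Pu=e\sin\phi,\qquad Pd=f\sin\psi,$$
where $e,f$ are unit vectors in $x^\perp$. For $\theta<\lambda_2$ the restriction of $B$ to $x^\perp$ is positive definite, and $B^{-1}$ denotes its inverse. This time the inverse is part of the statement to be proved.

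**Theorem 3.1.** *If $t\perp u$ satisfies* (3.1) *and $\theta<\lambda_2$, then*
$$\sin\phi'\le\|r\|\bigl(\xi\|B^{-1}f\|\sin\psi+\|B^{-1}e\|\sin\phi\bigr).\tag{3.2}$$
*The condition $\theta<\lambda_2$ holds for all small $\phi$, and as $\phi\to0$,*
$$\tan\phi'\le\xi\|Be\|\,\|B^{-1}f\|\cos\phi\,\sin\psi\,\sin\phi+O(\sin^2\phi),\tag{3.3}$$
$$\tan\phi'\le\xi\,\frac{\lambda_n-\lambda}{\lambda_2-\lambda}\sin\phi+O(\sin^2\phi).\tag{3.4}$$

*Proof.* Since $r$ and $t$ are orthogonal to $u$, equation (3.1) says that $(I-uu^*)Bw=\xi\|r\|d$. As $u^*B=r^*$, division by $\|w\|$ gives
$$Bu'=(r^*u')\,u+\frac{\xi\|r\|}{\|w\|}\,d.$$
Apply $P$, which commutes with $B$, and then $B^{-1}$:
$$Pu'=(r^*u')\,B^{-1}e\sin\phi+\frac{\xi\|r\|}{\|w\|}\,B^{-1}f\sin\psi.$$
Now $|r^*u'|\le\|r\|$ and $\|w\|\ge1$, so taking norms proves (3.2).

It remains to insert the sizes of the factors. From $r=(I-uu^*)(A-\lambda I)u$ we get
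$$\|r\|\le\|(A-\lambda I)e\|\sin\phi\le(\|Be\|+\theta-\lambda)\sin\phi.\tag{3.5}$$
By (1.1), $\theta-\lambda\le(\lambda_n-\lambda)\sin^2\phi$. So for $\beta\sin^2\phi<1$ we have $\theta<\lambda_2$ and
$$\|Be\|\le\lambda_n-\lambda,\qquad\|B^{-1}e\|,\ \|B^{-1}f\|\le\frac1{(\lambda_2-\lambda)(1-\beta\sin^2\phi)}.\tag{3.6}$$
Hence (3.2) gives
$$\sin\phi'\le\xi\|Be\|\,\|B^{-1}f\|\sin\psi\sin\phi+O(\sin^2\phi)=O(\sin\phi).$$
Replacing $\sin\phi'$ by $\tan\phi'$ and inserting the factor $\cos\phi$ each cost $O(\sin^3\phi)$. This proves (3.3), and (3.6) then gives (3.4). ∎

**Corollary 3.2.** *Suppose that every step has relative residual at most $\xi$ and that the initial error angle satisfies $\beta(\xi+\sin\phi_1+\sin^2\phi_1)<1$. Then the method converges to $(\lambda,x)$ at least linearly:*
$$\sin\phi_{k+1}\le\rho\sin\phi_k,\qquad\rho=\frac{\beta(\xi+\sin\phi_1)}{1-\beta\sin^2\phi_1}<1.$$

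*Proof.* The first inequality of (3.5) gives $\|r\|\le(\lambda_n-\lambda)\sin\phi$. With (3.2) and (3.6), this yields $\sin\phi'\le\rho\sin\phi$ whenever $\phi\le\phi_1$. Induction and (1.1) complete the proof. ∎

The multiplier of [7] is $\gamma=u^*Bt=r^*w$. The formula for $\tan\phi'$ used there has the denominator $|\gamma\,x^*u+\xi\|r\|x^*d|$, whose two terms partly cancel, so each must be expanded accurately. For the sine, the denominator is $\|w\|\ge1$. The bound $|\gamma|\le\|r\|\,\|w\|$ then suffices, and no information about $x^*d$ is needed.

### 3.2 An example

**Example 3.** Take $A$, $u$ and $d$ as in Example 2, with $\phi>0$ small, and let $v=(-\sin\phi,0,\cos\phi)^T$. Then $r=\beta\sin\phi\cos\phi\;v$. In the basis $v,d$ of $u^\perp$, the matrix in (3.1) is $\operatorname{diag}(\beta\cos2\phi,\,1-\theta)$. Solving for $t$ gives
$$w=\Bigl(\frac{\cos^3\phi}{\cos2\phi},\ \frac{\xi\beta\sin\phi\cos\phi}{1-\theta},\ -\frac{\sin^3\phi}{\cos2\phi}\Bigr)^T,\qquad\tan\phi'=\xi\beta\sin\phi+O(\sin^3\phi).$$
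Here $\|Be\|=\beta\cos^2\phi$, $\|B^{-1}f\|=(1-\theta)^{-1}$ and $\sin\psi=1$. Both (3.3) and (3.4) are therefore attained to leading order.
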